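# ε-Greedy Bandwidth Sharing under Markov Fading Can Take Time Exponential in the Mixing Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how long a base station takes to learn whether to serve its static or its mobile users. We consider the ε-greedy stochastic approximation algorithm of Chattopadhyay, Błaszczyszyn and Altman, with a fixed Lagrange multiplier, any exploration probability $\epsilon\in(0,1)$, and step sizes $n^{-\kappa}$, $1/2<\kappa\le1$. Fading is a finite Markov chain with mixing time at most $\tau$, and is unaffected by the decisions.

We construct channels on which, with probability at least $0.99$, the average throughput after a polynomial transient stays below roughly an $\epsilon$ fraction of the optimum for $e^{\Omega(\tau)}$ slots. This happens although the two mean rates differ by a constant and each class receives a constant fraction of the slots. We also prove a matching upper bound: for a fixed, sufficiently small gap between the mean rates, the worst-case expected learning time is $e^{\Theta(\tau)}$. If the multiplier is perturbed in each slot by uniform noise on $[-\delta,\delta]$, this time becomes $\Theta((\tau/\delta)^{1/\kappa})$ for $e^{-c\tau}\le\delta\le1/\log\tau$. Thus a randomization introduced for technical reasons makes the difference between exponential and polynomial learning time.

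## 1 Introduction

A base station cannot easily track the channel of a fast moving user, but it can track the user's position. Chattopadhyay, Błaszczyszyn and Altman [1] used this observation to share bandwidth between static and mobile users. For each configuration of user locations, their optimal policy gives the whole band to the class with the larger weighted mean rate.

The means are unknown. Their Algorithm 1 therefore keeps a running estimate of each, serves the class that looks better, and explores with probability $\epsilon$. Their Theorem 3 asserts convergence under ergodic Markov fading. They leave the speed of convergence and the choice of step sizes open [1, Section 4.3]. For a constrained version of the problem, they add a very small random perturbation to the Lagrange multiplier, in order to obtain a continuity property needed in the proof [1, Section 5.2].

One would expect a finite-time guarantee that is polynomial in the mixing time. There are two actions, both are sampled at a linear rate, and neither affects the channel. We show that no such guarantee holds for the unperturbed algorithm. We determine the true dependence on the mixing time, and the effect of the perturbation on it.

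### 1.1 Related Work

Finite-time bounds for stochastic approximation with Markov noise are polynomial in the mixing time when the sampling policy is fixed [2], [3]. The authors of [4] treat online Q-learning with a smoothed ε-greedy policy. The survey [5, Section 6.2] lists policies that are discontinuous in the iterates, such as ε-greedy, as an open direction. Our problem is a small instance of that setting. In wireless scheduling, Neely [6] proves an $\Omega(\log T/T)$ converse for all algorithms, with observed i.i.d. channels.

Grünewälder and Khaleghi [7] show that a specially designed policy can bias the samples drawn from a restless Markov arm. They avoid the bias by sampling in long batches; see also [8]. Confounding by a common hidden state is discussed in [9], [10].

The ε-greedy rule is known to have linear regret when actions drive a hidden chain [11], when rewards are corrupted [12], or when the reward law has a breakpoint [13]. Its classical exponential lower bounds concern controlled processes in which a rewarding state is rarely reached [14], [15]. Our channel is stationary and uncontrolled, and every fading state is sampled under both actions at a linear rate.

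The closest mechanism we know is the spontaneous coupling of Banchio and Mantegazza [16], in which two interacting ε-greedy learners slide along a tie between their estimates. Our example also rests on a persistent tie, but it has a single learner, and the tie is maintained by an exogenous channel.

*We know of no earlier superpolynomial lower bound in the mixing time for learning the best stationary arm by ε-greedy in an uncontrolled Markov environment, nor of a sharp trade-off between this time and the amount of smoothing.*

### 1.2 Organization and Our Contribution

- Section 2 describes the model and the algorithm.
- In Section 3, we construct the channels that trap the algorithm. The throughput in the trap can be brought down to about twice what exploration alone guarantees.
- In Section 4, we prove upper bounds for all finite ergodic channels with separated mean rates. They match the lower bounds in the ranges stated in the abstract.
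- Section 5 discusses the scope of the results, and Section 6 concludes.
- The proofs of the theorems are in the appendices.

## 2 System Model

We use the model of [1], specialized as follows.

- There is one location state, as when exactly one mobile user enters a road in every slot. Section 5.1 treats several states.
- Class $0$ is static and class $1$ is mobile. The Lagrange multiplier is absorbed into the static rate.
- The fading $\{H_t\}$ is a finite, irreducible, aperiodic Markov chain. It has *mixing time at most* $\tau$ (an integer, $\tau\ge2$) if, from every state, its law after $\tau$ steps is within total variation distance $1/4$ of the stationary law.
- If class $i$ is served in slot $t$, it obtains the rate $R_i(t)=r_i(H_t)\in[0,1]$. Only this rate is observed. Its stationary mean is $\mu_i$.

The optimal reward of [1] is then $\lambda^*=\max\{\mu_0,\mu_1\}$.

Fix $\epsilon\in(0,1)$, $\kappa\in(1/2,1]$ and $\delta\in[0,1/2]$, and put
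$$q=\epsilon/2,\qquad p=1-q,\qquad a(n)=n^{-\kappa}.$$
Let $\eta_t$ be the class served in slot $t$. Let $n_i(t)$ be the number of slots given to class $i$ up to slot $t$, and $Q_i(t)$ the estimate of $\mu_i$ after that slot.

**Algorithm 1.** Start with any $Q_0(0),Q_1(0)\in[0,1]$.

*(Decision:)* Slot $t$ is *forced* to class $0$ or to class $1$ with probability $q$ each. Otherwise it is *free*. A free slot goes to class $1$ if $Q_1(t-1)>(1+\Delta_t)Q_0(t-1)$, and to class $0$ if the reverse strict inequality holds. Here $\Delta_t$ is uniform on $[-\delta,\delta]$. Ties are broken by any function of the past. All these random choices are independent of each other and of the fading.

*(Update:)* For $i=0,1$,
$$Q_i(t)=Q_i(t-1)+\mathbf 1\{\eta_t=i\}\,a(n_i(t))\,\big(R_i(t)-Q_i(t-1)\big).\tag{1}$$

For $\delta=0$ this is Algorithm 1 of [1]. For $\delta>0$ it uses the randomization of [1, Section 5.2], with a symmetric density and a fixed multiplier. The case $\kappa=1$ is sample averaging.

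**Definition 1.** The *learning time* $\mathcal T$ is the index of the last free slot given to the class with the smaller mean ($0$ if there is none). For $\Gamma>0$, let $W_\Gamma(\tau,\delta)$ be the supremum of $\mathbf E\,\mathcal T$ over all initial conditions and all channels with mixing time at most $\tau$ and $|\mu_1-\mu_0|\ge\Gamma$.

## 3 A Lower Bound on the Learning Time

### 3.1 The Channel

Let
$$Y_*=q/p\ \ \text{ if }\kappa<1,\qquad Y_*=(q/p)^2\ \ \text{ if }\kappa=1,$$
and fix $Y\in(Y_*,1)$. Let $\theta>0$ be a small constant for which $K=\theta^{-2}$ is an integer, and let $\omega=\sqrt\theta$. Set $w=0$ if $\kappa<1$, and $w=\omega/K$ if $\kappa=1$.

For a large integer $L$, the fading gain takes the values $1,\dots,(K+2)L$. It rises by one level in each slot. From the top level it falls to a uniformly chosen level in $\{1,\dots,L\}$. The rates are as follows.

| Zone | Levels | Static rate $r_0$ | Mobile rate $r_1$ |
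|---|---|---|---|
| trough | lowest $KL$ | $0$ | $w$ |
| ramp | next $L$ | $Y/2$ | $w$ |
| peak | highest $L$ | $Y/2$ | $1$ |

Both classes see the same bounded ergodic gain, so Assumption 1 of [1] holds. Both rates are nondecreasing in the gain. The mobile class has the larger mean, and earns almost all of it in the peaks.

### 3.2 The Lower Bound

**Theorem 1.** Fix $\epsilon$, $\kappa$, $Y\in(Y_*,1)$ and $\nu>0$. There are positive constants $\theta,\Gamma_0,c,C$ such that the following hold for all sufficiently large $L$.

(i) The channel has mixing time at most $CL$, and satisfies $\mu_1-\mu_0\ge\Gamma_0$ and $|\mu_0/\mu_1-Y|\le\nu$.

(ii) Let $T=\min\{e^{cL},(L/\delta)^{1/\kappa}\}$, with $T=e^{cL}$ if $\delta=0$, and suppose that $T\ge CL^{1/\kappa}$. Start the fading in its stationary law, with any initial estimates. With probability at least $0.99$, we have $\mathcal T\ge T/2$ and
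$$\frac1t\sum_{u=1}^tR_{\eta_u}(u)\le(q+pY+\nu)\,\lambda^*\qquad\text{for all }t\in[CL^{1/\kappa},T].\tag{2}$$

*Proof.* See Appendix A. ∎

### 3.3 Remarks

- *The mechanism.* In a trough, serving a class lowers its estimate, so the greedy rule keeps the estimates nearly tied. This gives the mobile class many poor samples. The static class recovers first and takes the lead during the ramp. It keeps the lead through the peak, where the mobile class is sampled only when forced. The next trough restores the tie. Escape requires a large deviation of the exploration coins within a single cycle.
- *The size of the loss.* Up to $O(\nu)\lambda^*$, the bound (2) is $p\mu_0+q\mu_1$, the reward of a scheduler that has learnt the wrong class. As $Y\downarrow Y_*$, the factor $q+pY$ tends to $\epsilon$ for $\kappa<1$, and to $\epsilon/(2-\epsilon)$ for $\kappa=1$. Forced slots alone earn at least $(\epsilon/2)\lambda^*$ on average, so these limits are within a factor of two of the worst possible.
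- *Tuning.* No fixed choice of $\epsilon$ and $\kappa$ avoids the trap. Starting from the exact means does not help either.

## 4 Matching Upper Bounds

In this section, $C$ depends only on $\epsilon$, $\kappa$ and $\Gamma$.

### 4.1 The Unperturbed Algorithm

**Theorem 2.** For every $\Gamma>0$ and $\tau\ge2$, we have $W_\Gamma(\tau,0)\le e^{C\tau}$.

*Proof.* See Appendix B. ∎

The convergence proof in [1] treats $R_i(t)-\mu_i$ as a martingale difference, which it need not be under Markov fading. Our proof instead uses the concave function
$$V=\frac{\max\{Q_0,Q_1\}}{p}+\frac{\min\{Q_0,Q_1\}}{q}.$$
Each estimate is divided by the probability with which it is updated. The drift of $V$ can therefore be bounded above however the decisions are correlated with the fading. This rules out a persistent tie at or above the better mean. We then show that each return to a lower tie is the last one with probability at least $e^{-O(\tau)}$.

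### 4.2 The Effect of Randomization

**Theorem 3.** For every $\Gamma>0$, $\tau\ge2$ and $0<\delta\le\Gamma/2$,
$$W_\Gamma(\tau,\delta)\le C\,(\tau/\delta+\tau\log\tau)^{1/\kappa}.$$

*Proof.* See Appendix B. ∎

**Corollary 1.** Fix $\epsilon$ and $\kappa$. For every sufficiently small fixed $\Gamma>0$ there is $c>0$ such that, as $\tau\to\infty$,
$$W_\Gamma(\tau,0)=e^{\Theta(\tau)},\qquad W_\Gamma(\tau,\delta)=\Theta\big((\tau/\delta)^{1/\kappa}\big),$$
the latter uniformly in $e^{-c\tau}\le\delta\le1/\log\tau$.

*Proof.* Theorems 2 and 3 give the upper bounds. For the lower bounds, apply Theorem 1 with $L=\lfloor\tau/C\rfloor$ and $\Gamma\le\Gamma_0$. In the stated range of $\delta$, with $c$ small and $\tau$ large, its horizon is $T=(L/\delta)^{1/\kappa}\ge CL^{1/\kappa}$. ∎

## 5 Additional Discussion

### 5.1 Several Location States

The algorithm of [1] runs a separate copy of Algorithm 1 for each location state. Suppose that arrivals are independent of the fading, and let $P$ be the fading kernel. The return times to a recurrent location state are i.i.d. Hence the fading seen at those visits has a kernel that is a mixture of $P,P^2,\dots$, and its mixing time is again at most $\tau$. Theorems 2 and 3 thus apply to every such state whose gap is at least $\Gamma$, with time counted in visits.

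### 5.2 Scope of the Lower Bound

Theorem 1 concerns this algorithm, not all algorithms. For example, estimates formed from the forced slots alone are not subject to the trap. The constants are not optimized, and we make no numerical claim about practical channels. We also make no claim about Algorithm 2 of [1], whose multiplier changes over time.

## 6 Conclusion

For a fixed, sufficiently small gap, the worst-case learning time of ε-greedy bandwidth sharing is exponential in the mixing time of the fading. Perturbing the threshold reduces it to order $(\tau/\delta)^{1/\kappa}$ over the range in Corollary 1. Three questions remain: (i) whether an exponential trap exists when the two classes fade independently; (ii) how the constant in the exponent depends on $\epsilon$ and $\Gamma$; and (iii) what the learning time is when the multiplier is also learnt.

## References

[1] A. Chattopadhyay, B. Błaszczyszyn and E. Altman. Location aware opportunistic bandwidth sharing between static and mobile users with stochastic learning in cellular networks. arXiv:1608.04260.

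[2] J. Bhandari, D. Russo and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. COLT, 2018.

[3] R. Srikant and L. Ying. Finite-time error bounds for linear stochastic approximation and TD learning. COLT, 2019.

[4] R. Singh, S. Chandak, E. Moulines, V. S. Borkar and N. Bambos. Regret and sample complexity of online Q-learning via concentration of stochastic approximation with time-inhomogeneous Markov chains. arXiv:2602.16274.

[5] Z. Chen and S. T. Maguluri. Non-asymptotic convergence of stochastic iterative algorithms: a Lyapunov framework. arXiv:2605.31309.

[6] M. J. Neely. A converse result on convergence time for opportunistic wireless scheduling. arXiv:2001.01031.

[7] S. Grünewälder and A. Khaleghi. Approximations of the restless bandit problem. JMLR, 2019.

[8] C. Tekin and M. Liu. Online learning of rested and restless bandits. IEEE Trans. Inf. Theory, 2012.

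[9] C. Qin and D. Russo. Adaptive experimentation in the presence of exogenous nonstationary variation. arXiv:2202.09036.

[10] J. Jin, K. Hung, S. K. Krishnamurthy, B. Shi and C. Zhang. Adaptive exploration for latent-state bandits. arXiv:2602.05139.

[11] T. Fiez, S. Sekar and L. J. Ratliff. Multi-armed bandits for correlated Markovian environments with smoothed reward feedback. arXiv:1803.04008.

[12] Y. Xu, B. Kumar and J. Abernethy. Observation-free attacks on stochastic bandits. NeurIPS, 2021.

[13] G. Mendelson and E. Tadmor. Fooling algorithms in non-stationary bandits using belief inertia. arXiv:2511.05620.

[14] S. D. Whitehead. A complexity analysis of cooperative mechanisms in reinforcement learning. AAAI, 1991.

[15] C. Dann, Y. Mansour, M. Mohri, A. Sekhari and K. Sridharan. Guarantees for epsilon-greedy reinforcement learning with function approximation. ICML, 2022.

[16] M. Banchio and G. Mantegazza. Artificial intelligence and spontaneous collusion. arXiv:2202.05946.

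[17] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

[18] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. Adv. Appl. Probab., 1982.

## Appendix A: Proof of Theorem 1

In this appendix, $c$, $C$ and the constants in $O(\cdot)$ depend only on $\epsilon,\kappa,Y$, and may change from line to line. We first take $\theta$ small, and then $L$ large. Constants that also depend on $\theta$ are written $c_\theta,C_\theta$. We take
$$T=\min\{e^{\theta^2L/2},(L/\delta)^{1/\kappa}\},$$
and assume $T\ge C_\theta L^{1/\kappa}$ with $C_\theta$ large.

### A.1 Properties of the Channel

The time between visits to the top level is uniform on the $L$ integers in $((K+1)L,(K+2)L]$. Let $\bar N$ be its mean. Every level has stationary probability at most $1/\bar N$, with equality for levels at least $L$. Hence
$$\mu_0=YL/\bar N,\qquad \mu_1=w+(1-w)L/\bar N=(1+O(\omega))L/\bar N .$$
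Thus $\mu_0/\mu_1=Y+O(\omega)$, $\mu_1\ge1/(K+2)$, and $\mu_1-\mu_0\ge(1-Y)/(K+2)=:\Gamma_0$.

Consider two copies of the chain. Their first visits to the top differ by an offset $d\le(K+2)L$. Their next return times can be coupled so that, with probability at least $1/2$, the offset falls by $\min\{d,\lfloor L/2\rfloor\}$. The copies therefore meet within $C_\theta L$ slots with probability at least $2^{-3(K+2)}$.

The largest total variation distance between two rows of the $n$-step kernel is submultiplicative in $n$ [17, Chapter 4]. So the mixing time is at most $C_\theta L$, which proves (i).

### A.2 A Typical Event

Call a ramp followed by its peak a *burst*. Burst $k$ occupies slots $t_k+1,\dots,t_k+2L$, and *cycle* $k$ is $(t_k,t_{k+1}]$. A burst is *missed* if no free slot of its peak goes to class $1$.

Let $E$ be the event that:

- the chain starts in a trough, with $t_1\ge KL/200$; and
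- in every interval of $m\le2L$ slots within $[1,2T]$, the number of slots forced to each class is within $\theta L$ of $qm$.

By stationarity and Hoeffding's inequality,
$$\mathbf P(E^c)\le 1/200+2/K+16LTe^{-\theta^2L}\le0.01 .$$
The rest of the argument is deterministic on $E$. Counting forced slots gives
$$(q-\theta)t\le n_i(t)\le(p+\theta)t,\qquad L\le t\le2T.\tag{3}$$
Since $a(1)=1$, each estimate is, from time $L$ on, a convex combination of observed rates.

Put $x_k=Lt_k^{-\kappa}$, and let $k_0$ be the first $k$ with $x_k\le\theta$.

- If $\kappa=1$, then $k_0=1$ and $t_{k+1}\le Ct_k$.
- If $\kappa<1$, then $t_{k_0}\sim(L/\theta)^{1/\kappa}$ and $t_{k+1}/t_k\to1$ uniformly in $k\ge k_0$, as $L\to\infty$.

We consider only cycles with $k\ge k_0$ and $t_k\le T$. For these, $\delta\le x_k\le\theta$. By (3), all step sizes in cycle $k$ lie between $cx_k/L$ and $Cx_k/L$.

Within a cycle we write $x=x_k$ and $a_i=a(n_i(t_k))\ge x/L$. The steps of class $i$ equal $(1-O(\theta))a_i$ throughout the burst. If $\kappa<1$, this holds throughout the cycle.

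### A.3 One Burst and One Trough

**Lemma 1.** There is a constant $C_1$ with the following property. Suppose that at time $t_k$, for some $\zeta\in[\theta,\omega]$,
$$Q_0,Q_1\le\theta,\qquad Q_1-Q_0\le\zeta x,\qquad pYa_0\ge(1+C_1\zeta)\,qa_1 .\tag{4}$$
Then burst $k$ is missed, class $0$ receives $(1+O(\zeta))2pL$ of its slots, and $Q_0>Q_1$ at its end.

*Proof.* Both estimates remain $O(\theta)$ during the burst, so $\delta Q_0=O(\theta x)$. A free slot goes to class $0$ whenever $Q_0-Q_1>\delta Q_0$.

Serving class $0$ raises $Q_0$ by $(1-O(\theta))Ya_0/2$. Serving class $1$ does not raise $Q_1$ in the ramp, since $Q_1\ge w$. In the peak it raises $Q_1$ by at most $a_1$.

Within the first $O(\zeta L)$ slots of the ramp, the slots forced to class $0$ suffice to lift $Q_0-Q_1$ above our bound on $\delta Q_0$. All later free slots of the ramp then go to class $0$.

Suppose this continues through the first $j$ slots of the peak, where $0\le j\le L$. Class $0$ has then received at least $p(L+j)-O(\zeta L)$ slots of the burst. Class $1$ has received at most $qj+\theta L$ slots of the peak. Since $j\le(L+j)/2$,
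$$Q_0-Q_1\ge\frac{L+j}2\,(pYa_0-qa_1)-O(\zeta x)\ge\frac{C_1q}2\,\zeta x-O(\zeta x).$$
For $C_1$ large this exceeds $\delta Q_0$. Induction on $j$ completes the proof. ∎

After a burst both estimates are positive, so we may define $Z=\log(Q_1/Q_0)$. Let
$$c_0=\tfrac12\big((p/q)^{1-\kappa}-1\big)\ \text{ if }\kappa<1,\qquad c_0=\tfrac12\big(p^2Y/q^2-1\big)\ \text{ if }\kappa=1 .$$
In both cases $c_0>0$.

**Lemma 2.** Suppose that at every time in $[t_k+2L,t_{k+1}]$ at which $Z>0$,
$$p\,a(n_1)\,(1-w/Q_1)\ge(1+c_0)\,q\,a(n_0).\tag{5}$$
Then, for a constant $C_0$,
$$Z(t_{k+1})\le\max\{Z(t_k+2L)-cKx,\,0\}+C_0x .$$

*Proof.* In the trough, serving class $0$ raises $Z$ by $(1+O(\theta))a(n_0)$. Serving class $1$ lowers it by at least $(1-O(\theta))a(n_1)(1-w/Q_1)$.

Divide the trough into $K-1$ blocks of $L$ slots and a remainder of at most $L$ slots. Within each piece, $Z$ moves by at most $Cx$. The quantities $a(n_i)$, $Q_1$ and $Q_1-w$ change by factors $1+O(\theta)$.

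If a block starts with $Z>(C+1)x$, then $Z>\delta\ge\log(1+\delta)$ throughout it. All its free slots therefore go to class $1$. By (5) and the definition of $E$, the block lowers $Z$ by at least $(c_0-O(\theta))qL\,a(n_0)\ge cx$.

After $j$ blocks we thus have $Z\le\max\{Z(t_k+2L)-cjx,(2C+1)x\}$. The remainder adds at most $Cx$. ∎

### A.4 The Case $\kappa=1$

We show by induction that every burst with $t_k\le T$ satisfies (4). Its first condition always holds, because
$$Q_i(t_k)\le w+2(k-1)L/n_i(t_k)=O(1/K)\le\theta .$$

*The first burst.* On $[L,t_1]$ we have $Q_0=0$ and $Q_1=w$, so every free slot in $(L,t_1]$ goes to class $1$. Hence $n_0(t_1)\le(q+2\theta)t_1$, and
$$\frac{pYa_0}{qa_1}\ge(1-O(\theta))\frac{p^2Y}{q^2}\ge1+c_0 .$$
Also $Q_1-Q_0=\omega/K\le\omega x_1$. Thus (4) holds with $\zeta=\omega$.

*The inductive step.* Suppose that bursts $1,\dots,k$ satisfy (4). The totals $S_0=n_0Q_0$ and $S_1=n_1(Q_1-w)$ are constant in the following trough. By Lemma 1 and the definition of $E$,
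$$(1-O(\omega))\,kpYL\le S_0\le(1+O(\theta))\,kpYL,\qquad S_1=(1+O(\theta))\,kqL.\tag{6}$$
In this trough $n_1$ is of order $kKL$, so $S_1/n_1$ is of order $1/K$. Since $w=\omega/K$,
$$(1+c\omega)\,S_1/n_1\le Q_1\le(1+C\omega)\,S_1/n_1.\tag{7}$$

If $Q_1>Q_0$, then (6) and (7) give $pY/n_0\le(1+O(\omega))q/n_1$, and so
$$\frac p{n_1}\ge(1-O(\omega))\,\frac{p^2Y}{q^2}\cdot\frac q{n_0}.$$
As $w/Q_1=O(\omega)$, this proves (5).

Burst $k$ ended with $Z<0$, so Lemma 2 gives $Z(t_{k+1})\le Cx_{k+1}$. At time $t_{k+1}$ we therefore have $Q_1-Q_0\le C\theta x_{k+1}$ and $Q_0\ge(1-O(\theta))Q_1$. The last inequality, the upper bound on $S_0$ in (6), and the lower bound in (7) give
$$pY/n_0\ge(1+c\omega-O(\theta))\,q/n_1 .$$
Since $\omega=\sqrt\theta$, condition (4) holds for burst $k+1$ with $\zeta=C\theta$.

### A.5 The Case $\kappa<1$

Here $w=0$, and (3) gives $a(n_0)/a(n_1)\le(1+O(\theta))(p/q)^\kappa$. So (5) always holds.

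**Step 1: the size of the estimates.** A trough multiplies each estimate by a factor between $e^{-CKx}$ and $e^{-cKx}$. A burst adds at most $Cx$.

Since $Kx_{k_0}\ge1/(2\theta)$, we get $Q_i(t_{k_0+1})\le\theta$. The inequality $\theta+Cx\le\theta(1+cKx)$ then gives $Q_i(t_k)\le\theta$ for all $k>k_0$.

For $k>k_0$, let $I_i$ be the net increase of $Q_i$ over burst $k$. The ramp lowers $Q_1$ by at most $\theta La_1$. However the free slots are assigned, counting forced slots shows that
$$cx\le I_0\le(1+O(\theta))\,pYLa_0,\qquad I_1\ge(1-O(\theta))\,qLa_1.\tag{8}$$
Hence $Q_i(t_{k+1})\ge e^{-CKx}(Q_i(t_k)+cx)$.

Now $x_{k_0+1}\ge\theta/2$, and $\inf_{0<x\le\theta}x/(e^{CKx}-1)>0$. By induction,
$$Q_i(t_k)\ge c_\theta>0\qquad\text{for all }k\ge k_1:=k_0+2 .$$

**Step 2: entering the trap.** For $k\ge k_1$, call $t_k$ *ready* if $Z(t_k)\le2C_0x_k$.

For $k>k_0$, (8) gives $Z(t_k+2L)\le\log(C/x_k)$. If $x_k\ge\theta^{3/2}$, this is at most $cKx_k$. Lemma 2 then shows that $t_{k+1}$ is ready, whatever happened earlier. In particular, $t_{k_1}$ is ready.

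**Step 3: the ratio of the counts.** Put $g=q/(pY)<1$. Suppose that $t_j,\dots,t_{k-1}$ are ready, and that $n_1/n_0\ge\rho$ at these times. We claim that
$$n_1(t_k)-n_1(t_j)\ge\min\{\rho^\kappa,g\}\,\big(n_0(t_k)-n_0(t_j)\big)-O(\theta t_k).\tag{9}$$

In cycle $l$, let $J_i=\log(1+I_i/Q_i(t_l))\ge0$. Each service of class $i$ in the trough lowers $\log Q_i$ by $(1+O(\theta))a_i$. So the number of slots that class $i$ receives in the cycle is
$$\frac{J_i}{a_i}+\frac{\log Q_i(t_l)-\log Q_i(t_{l+1})}{a_i}+O(\theta KL).$$

The factor $1/a_i$ increases with $l$ and is at most $t_k^\kappa$. By Step 1, $|\log Q_i(t_l)|\le C_\theta$. Summation by parts bounds the absolute value of the sum of the middle terms by $C_\theta t_k^\kappa\le\theta t_k$. Thus
$$n_i(t_k)-n_i(t_j)=\sum_{l=j}^{k-1}J_i/a_i+O(\theta t_k).$$

Readiness gives $Q_1(t_l)\le(1+O(\theta))Q_0(t_l)$. By (8),
$$\frac{I_1}{Q_1(t_l)}\ge\gamma\,\frac{I_0}{Q_0(t_l)},\qquad\text{where }\gamma=(1-O(\theta))\,g\,\frac{a_1}{a_0}.$$
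Since $\log(1+\gamma y)\ge\min\{1,\gamma\}\log(1+y)$ for $y\ge0$,
$$J_1/a_1\ge(1-O(\theta))\min\{a_0/a_1,g\}\,J_0/a_0 .$$
As $a_0/a_1\ge\rho^\kappa$, this proves (9).

Fix $\bar\rho\in(g^{1/\kappa},g)$. For $0<\rho\le\bar\rho$ we have $\min\{\rho^\kappa,g\}\ge(1+c)\rho$. By (3), we may start from $\rho=\min\{q/2,\bar\rho\}$.

As long as readiness persists, (9) turns a bound $n_1/n_0\ge\rho$ valid from $t_j$ onward into the bound $n_1/n_0\ge(1+c/2)\rho$ at all $t_k\ge Ct_j$. A bounded number of repetitions reaches $\bar\rho$.

So there is a constant $C_2$, independent of $\theta$, with the following property. If $t_{k_1},\dots,t_k$ are ready and $t_k\ge C_2t_{k_1}$, then at time $t_k$
$$\frac{pYa_0}{qa_1}=\frac{(n_1/n_0)^\kappa}{g}\ge\frac{\bar\rho^{\,\kappa}}g>1.\tag{10}$$

**Step 4: staying in the trap.** Suppose that $t_{k_1},\dots,t_k$ are ready.

If $t_k<C_2t_{k_1}$, then $x_k\ge c\theta\ge\theta^{3/2}$, and $t_{k+1}$ is ready by Step 2.

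Otherwise Step 1, readiness and (10) give (4) with $\zeta=C\theta$. By Lemma 1, burst $k$ is missed and ends with $Z<0$. By Lemma 2, $t_{k+1}$ is ready.

### A.6 Completing the Proof

In both cases, every burst with $C_\theta L^{1/\kappa}\le t_k\le T$ is missed. The last of them starts after $T/2$, and its peak contains a free slot. Hence $\mathcal T\ge T/2$.

A cycle with a missed burst earns at most
$$(2p+\theta)LY/2+(q+\theta)L+w(K+2)L=(q+pY+O(\omega))L .$$
It lasts at least $(K+1)L$ slots, while $\lambda^*\ge1/(K+2)$. The initial segment and a final incomplete cycle earn at most $C_\theta L^{1/\kappa}$.

The total reward up to time $t\le T$ is thus at most $(q+pY+O(\omega))\lambda^*t+C_\theta L^{1/\kappa}$. Choosing $\theta$ small in terms of $\nu$, and then the constant $C$ of the theorem large, proves (2). ∎

## Appendix B: Proofs of Theorems 2 and 3

Now $c$, $C$ and the constants in $O(\cdot)$ depend only on $\epsilon,\kappa,\Gamma$. The number $\theta>0$ is small in terms of these constants, and $C_\theta$ may also depend on $\theta$.

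Let $\mathcal F_t$ contain all the randomness up to slot $t$, including the fading. Put $\ell=\tau\lceil\log_2(1/\theta)\rceil$. The distance to stationarity after $j\tau$ steps is at most $2^{-j}$ [17, Chapter 4]. Therefore
$$|\mathbf E[R_i(u)\mid\mathcal F_t]-\mu_i|\le\theta\qquad\text{for }u\ge t+\ell.\tag{11}$$

We use the notation
$$\alpha_i(u)=a(n_i(u-1)+1),\qquad d_i(u)=\alpha_i(u)\,(\mu_i-Q_i(u-1)),$$
$$\pi_i(u)=\mathbf P(\eta_u=i\mid\mathcal F_{u-1})\in[q,p],\qquad\nabla Q_i(u)=Q_i(u)-Q_i(u-1),$$
$$\Lambda(s,t)=\sum_{s<u\le t}u^{-\kappa}\ge\log\frac{t+1}{s+1}.$$

### B.1 Averaging

**Lemma 3.** If $T^\kappa\ge C_\theta\tau\log\tau$, there is an event $G_T$ of probability at least $1-T^{-2}$ on which the following hold for $i=0,1$.

(a) $n_i(t)\ge(q-\theta)t$ for all $t\ge T/2$.

(b) For all $T\le s<t$, and for both choices of weights $\beta_u=1$ and $\beta_u=\pi_i(u-\ell+1)$,
$$\Big|\sum_{s<u\le t}\beta_u\Big(\frac{\nabla Q_i(u)}{\pi_i(u)}-d_i(u)\Big)\Big|\le C\theta\,(1+\Lambda(s,t)).$$

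*Proof.* Hoeffding's inequality for the forced slots shows that (a) fails with probability at most $T^{-2}/2$.

For (b), let $\bar\alpha(u)=\min\{\alpha_i(u-\ell+1),Cu^{-\kappa}\}$ and
$$X_u=\beta_u\bar\alpha(u)\Big[\frac{\mathbf 1\{\eta_u=i\}}{\pi_i(u)}\big(R_i(u)-Q_i(u-1)\big)-\big(\mu_i-Q_i(u-1)\big)\Big].$$
We have $|X_u|\le Cu^{-\kappa}$. When (a) holds, $X_u$ differs from the summand in (b) by $O(\ell u^{-1-\kappa})\le\theta u^{-\kappa}$.

The factor $\beta_u\bar\alpha(u)$ is $\mathcal F_{u-\ell}$-measurable, and $\eta_u$ is independent of $H_u$ given $\mathcal F_{u-1}$. So (11) gives $|\mathbf E[X_u\mid\mathcal F_{u-\ell}]|\le C\theta u^{-\kappa}$.

Along each residue class modulo $\ell$, the variables $X_u-\mathbf E[X_u\mid\mathcal F_{u-\ell}]$ are martingale differences. Suppose that $\Lambda(s,t)\le2$, so that $t\le Cs$. The squares of their bounds within one class then sum to at most $Cs^{-\kappa}/\ell$.

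By Azuma's inequality, the sum over a class exceeds $\theta/\ell$ in absolute value with probability at most $2\exp(-c\theta^2s^\kappa/\ell)$. The union bound over all such intervals and classes is
$$\sum_{s\ge T}C\ell s\exp(-c\theta^2s^\kappa/\ell)\le T^{-2}/2 .$$
A general interval splits into at most $1+\Lambda(s,t)$ intervals of this kind. ∎

On $G_T$ we have $u^{-\kappa}\le\alpha_i(u)\le(2/q)u^{-\kappa}\le\theta$ for $u\ge T$.

**Lemma 4.** Let $z(t)\in[-1,1]$, $t\ge S$, have increments of size at most $\theta$. Suppose that
$$z(t)-z(s)\le-c\Lambda(s,t)+C\theta\quad\text{whenever }z\ge z_0\text{ throughout }[s,t].$$
Then $z(t)\le z_0+(C+1)\theta$ for all $t\ge C'S$, where $C'$ depends only on $c$ and $C$.

*Proof.* Since $\Lambda(S,C'S)\ge\log(C'/2)$, the sequence falls below $z_0$ by time $C'S$. Every later stretch with $z\ge z_0$ starts below $z_0+\theta$ and rises by at most $C\theta$. ∎

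**Lemma 5.** Let $\delta\le\Gamma/2$ and $S\ge T$. Suppose that $G_T$ holds and that, for all $S\le s<t$,
$$\sum_{s<u\le t}u^{-\kappa}\,|\pi_1(u)-\pi_1(u-\ell+1)|\le\theta\,(1+\Lambda(s,t)).\tag{12}$$
Then $\mathcal T\le CS$.

*Proof.* By (12) and Lemma 3(b),
$$Q_i(t)-Q_i(s)=\sum_{s<u\le t}\pi_i(u-\ell+1)\,d_i(u)+O(\theta)(1+\Lambda(s,t)).$$
Apply Lemma 4 to $\pm(Q_i-\mu_i)$ with $z_0=\Gamma/16$. This gives $|Q_i(t)-\mu_i|\le\Gamma/8$ for $t\ge CS$. The estimates are then correctly ordered and differ by at least $3\Gamma/4>\delta Q_0$. ∎

### B.2 Proof of Theorem 3

Work on $G_T$, and let $i$ be the better class, so that $\mu_i\ge\Gamma$. Rates and estimates are nonnegative, and hence
$$\nabla Q_i(u)\ge q\,\nabla Q_i(u)/\pi_i(u)-\alpha_i(u)Q_i(u-1).$$
By Lemma 3(b),
$$Q_i(t)-Q_i(s)\ge\sum_{s<u\le t}\alpha_i(u)\,\big(q\Gamma-2Q_i(u-1)\big)-C\theta(1+\Lambda(s,t)).$$
Lemma 4, applied to $-Q_i$ with $z_0=-q\Gamma/4$, gives $Q_i(t)\ge q\Gamma/8$ for $t\ge CT$.

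On the convex set $\{Q_i\ge q\Gamma/8\}$, the probability $\pi_1$ is a $(C/\delta)$-Lipschitz function of the estimates. Indeed, it is locally constant unless $|Q_1/Q_0-1|\le\delta$, and in that region $Q_0\ge c$.

Thus $|\pi_1(u)-\pi_1(u-\ell+1)|\le C\ell u^{-\kappa}/\delta$ for $u\ge CT+\ell$. If $T^\kappa\ge C_\theta\tau(1/\delta+\log\tau)$, then (12) holds with $S=CT+\ell$.

Lemma 5 gives $\mathbf P(\mathcal T>C'T)\le T^{-2}$ for every such $T$. Summing this tail proves the theorem. ∎

### B.3 Proof of Theorem 2

Let $\delta=0$. By symmetry, assume $\mu_1\ge\mu_0+\Gamma$. Put $D=Q_1-Q_0$ and $h=q\Gamma/24$.

The *leader* at time $t$ is the class that would receive slot $t+1$ if that slot were free. Time $t$ is a *switch* if its leader differs from the leader at time $t-1$. At a switch, $|D|$ is at most the last step size. On $G_T$ this is at most $\theta$ from time $T$ on.

If the leader is constant at times $s,\dots,t-1$, with $s\ge T$, then $\pi_i$ is constant on $(s,t]$. On $G_T$, Lemma 3(b) then gives
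$$Q_i(t)-Q_i(s)=\pi_i\sum_{s<u\le t}d_i(u)+O(\theta)(1+\Lambda(s,t)).\tag{13}$$

**Step 1: on $G_T$, we have $Q_0(t)\le\mu_1-h$ for all $t\ge T_1:=CT$.**

Suppose that $Q_0\ge\mu_1-2h$ on $[s,t]$, with $s\ge T$. By Lemma 4 it suffices to prove
$$Q_0(t)-Q_0(s)\le-c\Lambda(s,t)+C\theta.\tag{14}$$
On $(s,t]$ we have $d_0(u)\le-(\Gamma/2)u^{-\kappa}$. So (13) proves (14) on any stretch with a constant leader. It remains to treat the stretch between the first switch $s_1$ and the last switch $s_2$ in $[s,t]$.

At time $s_1$ we have $Q_1\ge\mu_1-2h-\theta$. While $Q_1$ is below this level, class $0$ leads and $d_1(u)\ge2hu^{-\kappa}$. By (13), $Q_1$ can fall only $O(\theta)$ further. Hence $Q_1\ge\mu_1-3h$ on $[s_1,s_2]$, and on $(s_1,s_2]$
$$d_0(u)+d_1(u)\le(-\Gamma/2+6h/q)\,u^{-\kappa}=-(\Gamma/4)\,u^{-\kappa}.$$

The function $V$ of Section 4.1 equals $\min\{Q_0/p+Q_1/q,\ Q_0/q+Q_1/p\}$. At time $u-1$, the minimum is attained by the coefficients $1/\pi_i(u)$. Therefore
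$$V(u)-V(u-1)\le\sum_{i=0,1}\nabla Q_i(u)/\pi_i(u).$$
Lemma 3(b) now gives $V(s_2)-V(s_1)\le-c\Lambda(s_1,s_2)+C\theta$. At a switch, $V=(1/p+1/q)Q_0+O(\theta)$. This proves (14).

**Step 2: the drift when the better class leads.**

Let $\sigma_*$ be the first time $t\ge T_1$ at which $Q_0(t)>\mu_1-h$ or $\min_in_i(t)<(q-\theta)t$. It is a stopping time, and it is infinite on $G_T$.

Suppose that $T_1\le t<\sigma_*$ and $D(t)\le h/2$. Then
$$\mu_1-Q_1\ge h/2,\qquad\mu_0-Q_0\le\mu_1-Q_1-\Gamma/2,\qquad q\alpha_0(t+1)\le(1+C\theta)\,p\alpha_1(t+1).$$
Considering the two signs of $\mu_0-Q_0$ separately, we obtain
$$p\,d_1(t+1)-q\,d_0(t+1)\ge c\,t^{-\kappa}.\tag{15}$$

On $G_T$, (13) and (15) show that after time $T_1$, the difference $D$ cannot fall by more than $C\theta$ while it stays in $(0,h/2]$. Consequently, once $D\ge h/4$ at some time $t\ge T_1$, there is no later switch.

**Step 3: escaping from a tie.**

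Let $b=\lceil\ell/\theta\rceil$ and $m=Mb$, where $M$ is a large integer constant chosen below. Assume $mT^{-\kappa}\le\theta$.

An *attempt* starts at the first switch in $[T_1,\sigma_*)$, if there is one. An attempt started at $\sigma$ *fails* if there is a switch after time $\sigma+m$, before $\sigma_*$, and before $D$ next reaches $h/4$. The first such switch starts the next attempt. We claim that
$$\mathbf P(\text{the attempt does not fail}\mid\mathcal F_\sigma)\ge q^mh/8.\tag{16}$$

Write $\alpha=\sigma^{-\kappa}$. With probability $q^m$, independently of the fading, the next $m$ slots are all forced to class $1$. In that case,
$$D(\sigma+m)=D(\sigma)+\alpha_1(\sigma+1)\Big[\sum_{j=1}^m\big(R_1(\sigma+j)-Q_1(\sigma)\big)+O(\theta m)\Big].$$

Here $|D(\sigma)|\le C\alpha$ and $\mu_1-Q_1(\sigma)\ge h-O(\theta)$. By (11) and $\ell\le\theta m$, the sum has conditional mean at least $mh/2$. It is at most $m$, so it is at least $mh/4$ with probability at least $h/4$. On that event, $D(\sigma+m)\ge mh\alpha/10$.

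From there we use a standard exponential drift argument, as in [18]. Observe $D$ at the times $t=\sigma+m+jb$, $j\ge0$. If $t<\sigma_*$, then $D$ moves by at most $C_3bt^{-\kappa}$ during the next $b$ slots, for a constant $C_3$.

Stop at the first such time at which $t\ge\sigma_*$, or $D\ge h/4$, or $D\le C_3b\alpha$. In each block before stopping, class $1$ leads throughout.

Let $X$ be the increment of $D$ over such a block. Freezing the estimates and step sizes at its start costs $O(\theta bt^{-\kappa})$. Using (11), $\ell\le\theta b$ and (15), we get
$$\mathbf E[X\mid\mathcal F_t]\ge c\,bt^{-\kappa},\qquad|X|\le C_3bt^{-\kappa}.$$

Since $t^{-\kappa}\le\alpha$, we have $\mathbf E[e^{-\lambda X}\mid\mathcal F_t]\le1$ for $\lambda=c'/(b\alpha)$ with $c'$ small. So the stopped process $e^{-\lambda D}$ is a supermartingale. The probability of stopping with $D\le C_3b\alpha$ is therefore at most
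$$\exp\big(-c'(Mh/10-C_3)\big)\le1/2$$
for $M$ large. In every other case, including that of never stopping, the attempt does not fail. This proves (16).

**Step 4: conclusion.**

Let $A=\lfloor\theta T^\kappa/(\ell(m+1))\rfloor$. By (16), the probability that $A$ attempts fail is at most $\exp(-Aq^mh/8)$.

Suppose that $G_T$ holds and that fewer than $A$ attempts fail. By Step 2, every switch from time $T_1$ on lies within $m$ slots after the start of an attempt. So there are at most $A(m+1)$ such switches.

Each switch affects $\pi_1(u)-\pi_1(u-\ell+1)$ for at most $\ell$ values of $u$. For $S=T_1+\ell$, the left side of (12) is thus at most $\ell A(m+1)T^{-\kappa}\le\theta$. By Lemma 5,
$$\mathbf P(\mathcal T>CT)\le T^{-2}+\exp(-Aq^mh/8).$$

Since $\ell,m\le C_\theta\tau$, the right side is at most $2T^{-2}$ for all $T\ge e^{C'_\theta\tau}$. Summing this tail gives $\mathbf E\,\mathcal T\le e^{C''_\theta\tau}$. As $\theta$ depends only on $\epsilon$, $\kappa$ and $\Gamma$, the theorem follows. ∎
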